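# Regret Exponents of Admission Control in Nondegenerate Overloaded Cellular Networks With Markovian Mobility and Adaptive Modulation and Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**—With user mobility and adaptive modulation and coding (AMC), an admitted streaming call changes its cell and its bandwidth, and it may be dropped. This paper determines how closely admission control can approach the fluid bound in such a network when capacities and arrival rates are proportional to $K$. Mobility is Markovian, the controller observes the network, the fluid linear program is overloaded and nondegenerate, and the dropping cost exceeds an explicit threshold. The optimal excess cost, or regret, is then $K^{\gamma}$ up to a logarithmic factor, with $\gamma\in\{0,1/3,2/5,3/7,\dots\}\cup\{1/2\}$. The exponent is read from the poles of one rational matrix, and every listed value occurs. A closed-form constant is also derived. Suppose that the mean load response has no zeros in the closed right half-plane, that the saturated cells have unique and distinct nearest partially admitted zones, and that the largest of these distances is $d\ge1$ moves. Then the regret is asymptotic to an explicit multiple of $(K^d\ln^{d+1}K)^{1/(2d+1)}$.

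**Index Terms**—Adaptive modulation and coding (AMC), admission control, blocking rate, dropping rate, handover, loss networks, regret, user mobility.

## I. Introduction

Streaming calls hold radio resources for a long time. Under AMC, the amount held depends on where the user is, and a handover transfers the load to another cell. An operator must therefore leave some capacity idle to protect ongoing calls. How much capacity has to be given up is a basic question of cellular teletraffic engineering.

Li [1] modeled unicast IPTV in one cell as a multirate loss system whose calls move between modulation zones. That work gives a product form without mobility and a fitted approximation with mobility, for use in admission control and resource allocation. The effect of user speed on blocking and dropping was evaluated in [2], and fluid limits of uncontrolled loss networks with moving calls were obtained in [3]. Guard channels [4] are optimal for an isolated single-rate cell with a Poisson handover stream and a linear cost [5]. The schemes in [6], [7] predict overload from the state of neighboring cells. These works do not determine the best performance attainable in a large network.

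Much more is known when calls do not move. Trunk reservation is asymptotically optimal on one link [8]. Xie, Gurvich, and Küçükyavuz [9] proved logarithmic regret, relative to the fluid linear program, for overloaded loss networks with fixed resource requirements. This is the closest earlier result. Bray [10] showed for two classes that the logarithm is caused by uncertainty about the future. For jobs whose requirement grows during service, Ao *et al.* [11] used characteristic roots to show that greedy admission can be unstable in a deterministic model.

Mobility adds a delay between a decision and its effect. Only the streams that the fluid solution admits in part can be adjusted without first-order cost, and they may originate several moves away from a saturated cell. The cell must absorb its own fluctuations until an adjustment reaches it. Two ideas from linear control are borrowed to quantify this effect: transmission zeros limit the attainable accuracy [12], and a plant can be inverted approximately through a filter [13].

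The contributions are as follows, for Markovian networks with a nondegenerate overloaded fluid program and a sufficiently large dropping cost. Firstly, the regret exponent is determined for every such network, with a lower bound valid for all nonanticipative policies. In particular, the regret is at least of order $K^{1/3}$ whenever some saturated cell has no partially admitted stream of its own. Secondly, under the zero and distance conditions of Theorem 2, the power of the logarithm and the leading constant are found. Finally, explicit policies that attain the upper bounds are constructed.

Section II defines the model. Section III states and proves the two theorems. Section IV evaluates them in examples, and Section V concludes.

## II. System Model

The network has $J$ cells and $M$ zones. Cell $j$ has $Kb_j$ units of bandwidth, where $b_j>0$. A call in Zone $i$ holds $c_{ji}$ units in cell $j$. The $c_{ji}$ are nonnegative integers with maximum $\bar c$, and every zone uses at least one cell.

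Requests arrive in Zone $i$ as a Poisson process of rate $K\lambda_i\ge0$. Independently of other calls, a call moves from Zone $i$ to Zone $l$ at rate $v_{il}$ and leaves at rate $v_{i0}$. The exit $0$ is reachable from every zone, and $c_{j0}=0$. Let $Q$ be the $M\times M$ matrix with $Q_{il}=v_{il}$ for $l\ne i$ and $Q_{ii}=-\sum_{l\ge0,\,l\ne i}v_{il}$. Its eigenvalues have negative real parts.

A request that does not fit is blocked. A call whose move would violate a capacity is dropped. The model of [1] is the case $J=1$ with moves between adjacent zones.

The network starts empty. A policy may block any request, using the past of the whole network and randomization. Blocking in Zone $i$ costs $w_i>0$, and dropping costs $D$.

Let $\rho_{ji}=\sum_l[(-Q)^{-1}]_{il}c_{jl}$ be the mean bandwidth-time used in cell $j$ by a call that starts in Zone $i$. The fluid program is

$$V=\min\Big\{\sum_iw_i(\lambda_i-r_i):\ 0\le r_i\le\lambda_i,\ \ \sum_i\rho_{ji}r_i\le b_j\Big\}.\tag{1}$$

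The *regret* $R_K$ is the least long-run expected cost per unit time, minus $KV$.

Let $r$ be optimal in (1), let $y_j$ be optimal dual prices of the capacities, and put $\pi_i=\sum_jy_j\rho_{ji}$. The *saturated cells* $\mathcal S$ are those whose constraint is tight. The *marginal zones* are $\mathcal M=\{i:0<r_i<\lambda_i\}$. The following two assumptions are in force throughout.

**Assumption 1 (nondegenerate overload).** The set $\mathcal S$ is nonempty, $y_j>0$ for $j\in\mathcal S$, and $\pi_i\ne w_i$ for every $i\notin\mathcal M$ with $\lambda_i>0$. The matrix $(\rho_{ji})_{j\in\mathcal S,i\in\mathcal M}$ is square and invertible.

**Assumption 2 (dropping does not pay).** $D>\max_i\pi_i$.

By complementary slackness, $y_j=0$ outside $\mathcal S$ and $\pi_i=w_i$ on $\mathcal M$. Also, $r_i=\lambda_i$ if $\pi_i<w_i$, and $r_i=0$ if $\pi_i>w_i$. From now on $y$ is indexed by $\mathcal S$. The fluid occupancy is $x=(-Q^{\top})^{-1}r$.

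Let $C=(c_{ji})_{j\in\mathcal S}$ have rows $C_j$, and let $B$ consist of the columns of the $M\times M$ identity indexed by $\mathcal M$. Define

$$\Xi(s)=(sI-Q^\top)^{-1},\qquad P(s)=C\,\Xi(s),\qquad H(s)=P(s)B.\tag{2}$$

Thus $H_{jm}$ is the Laplace transform of the mean load placed on cell $j$ by a call admitted in Zone $m$. Since $H(0)$ is invertible, $H^{-1}$ is a rational matrix. The order of a pole of a matrix is the largest order among its entries.

The *index* $k$ of the network is $\infty$ if $H^{-1}$ has a pole with $\operatorname{Re}s>0$. Otherwise, $k$ is the largest order of a pole of $H^{-1}$ on the imaginary axis or at infinity.

For $j\in\mathcal S$, let $d_j$ be the least number of moves leading from a marginal zone to a zone that uses cell $j$. It is finite because $H(0)$ has no zero row. Row $j$ of $H$ is $O(s^{-1-d_j})$ at infinity, so $k\ge1+\max_jd_j$.

## III. Queueing Analysis for Optimal Admission Control

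Write $L=\ln K$. The constants in $\lesssim$ and $O(\cdot)$ do not depend on $K$, which is taken large.

Two standard inequalities are used for a martingale $Z$ that starts at zero, has jumps bounded by $b$, and has predictable variation $\langle Z\rangle$. Freedman's inequality [14] states that

$$\Pr\{Z(t)\ge a,\ \langle Z\rangle(t)\le v\text{ for some }t\}\le e^{-a^2/(2v+2ab)}.$$

The Burkholder–Rosenthal inequality gives $E|Z(t)|^4\lesssim E\langle Z\rangle(t)^2+b^4$.

### A. Regret Exponent for General Networks

**Theorem 1.** *Under Assumptions 1 and 2, let $\gamma=(k-1)/(2k-1)$, with $\gamma=1/2$ if $k=\infty$. Then*

$$K^{\gamma}\ \lesssim\ R_K\ \lesssim\ K^{\gamma}(\ln K)^{1-\gamma}.\tag{3}$$

*For any fixed $p>0$, the upper bound is attained by a policy whose dropping rate is $O(K^{-p})$.*

The logarithmic gap cannot be closed in terms of $k$ alone. An overloaded Erlang system with one class has bounded regret, while the two-class system of [9], [10] has regret of order $\ln K$. Both have $k=1$.

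#### 1) Balance equations

Let $n(t)$ be the occupancy vector, $\alpha_i(t)\in[0,K\lambda_i]$ the admission rate, and $\ell_i(t)$ the rate at which calls are dropped on moving into Zone $i$. Then

$$dn=(Q^\top n+\alpha-\ell)\,dt+dW,\tag{4}$$

where $W$ is a martingale with bounded jumps. The total event rate is $O(K)$.

Put $X=n-Kx$, and let $g=-CX\ge0$ be the idle bandwidth of the saturated cells. Let $a_m=\alpha_m-Kr_m$ for $m\in\mathcal M$, so that $|a|\lesssim K$. Equation (4) becomes

$$dX=(Q^\top X+Ba+e)\,dt+dW,\qquad \sum_i|e_i|\le\eta:=\sum_{i\notin\mathcal M}|\alpha_i-Kr_i|+\sum_i\ell_i.\tag{5}$$

The control problem has finitely many states, and the empty state is reachable under every stationary policy. Hence a stationary policy is optimal [15]. All lower bounds are proved for this policy in steady state.

Take means in (4), multiply by $\pi^\top$, and use $\pi^\top Q^\top=-y^\top C$. This gives $y^\top Eg+\pi^\top E(\alpha-Kr-\ell)=0$. Adding this to the expression for the regret yields

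$$R_K=y^\top Eg+\sum_i(\pi_i-w_i)E(\alpha_i-Kr_i)+\sum_i(D-\pi_i)E\ell_i.\tag{6}$$

Each product $(\pi_i-w_i)(\alpha_i-Kr_i)$ is nonnegative. The mean of (5) gives $EX=\Xi(0)(B\,Ea+Ee)$, and hence $-Eg=H(0)Ea+P(0)Ee$. Therefore

$$E|g|+E\eta+|EX|\lesssim R_K.\tag{7}$$

For the lower bound in (3), it may be assumed that $R_K=o(K)$. Then $En=Kx+o(K)$.

#### 2) Lower bound

Let $\mathcal O=\{i:x_i>0\}$. This set contains $\mathcal M$, and no move leads from it to another zone. For a row vector $f$, let $f_{\mathcal O}$ be its restriction to $\mathcal O$.

**Lemma 1.** *Let $f$ and $\psi$ be smooth, exponentially decaying, complex row-vector functions on $[0,\infty)$ with $-f'-fQ^\top=\psi C$. Suppose that, for some $\tau\ge1/K$,*

$$\|f\|_\infty\lesssim1,\qquad \|f\|_2^2\lesssim\tau\lesssim\|f_{\mathcal O}\|_2^2.$$

*If $R_K=o(K)$, then*

$$\sqrt{K\tau}\ \lesssim\ R_K\big(\|\psi\|_1+\|f\|_1\big)+K\|fB\|_1.\tag{8}$$

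*Proof.* Let $Z=\int_0^\infty f\,dW$. Integrating $d(fX)$ with (5) gives

$$Z+f(0)X(0)=-\int_0^\infty(\psi g+fBa+fe)\,dt.$$

Since $E[Z\mid n(0)]=0$, Jensen's inequality gives $E|f(0)X(0)|\le E|Z+f(0)X(0)|$. Hence $E|Z|\le2E|Z+f(0)X(0)|$. By (7), this is at most a constant times the right side of (8).

If $i\in\mathcal O$ and $v_{il}>0$, successful transitions $i\to l$ have mean rate $Kx_iv_{il}+o(K)$. With $f_0=0$, it follows that

$$E|Z|^2\gtrsim K\sum_{i\in\mathcal O}\ \sum_{l:\,v_{il}>0}\|f_l-f_i\|_2^2\gtrsim K\|f_{\mathcal O}\|_2^2\gtrsim K\tau.$$

The second step sums differences along a path from each zone to the exit. Also $E|Z|^4\lesssim(K\tau)^2$. By Hölder's inequality,

$$E|Z|\ge\frac{(E|Z|^2)^{3/2}}{(E|Z|^4)^{1/2}}\gtrsim\sqrt{K\tau}.\qquad\blacksquare$$

Choose a row of $H^{-1}$, say row $m$, that has the pole defining $k$. Let $q(s)$ be $\det(sI-Q)$ times the least common denominator of this row, and let $p(s)$ be $q(s)$ times the row. Then $p$ and $U=pP$ are polynomial row vectors. With $\mathbf e_m$ denoting a unit vector,

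$$U(s)(sI-Q^\top)=p(s)C,\qquad U(s)B=q(s)\mathbf e_m^\top.\tag{9}$$

For any smooth scalar function $\varphi$, the pair $f=U(-\partial_t)\varphi$, $\psi=p(-\partial_t)\varphi$ therefore satisfies the differential equation of Lemma 1. Moreover, $fB=q(-\partial_t)\varphi\,\mathbf e_m^\top$.

If a row vector $p_*$ is nonzero, then $(p_*C)_{\mathcal O}\ne0$. Otherwise $p_*H(0)=0$, because the columns of $\Xi(0)B$ are supported on $\mathcal O$.

If the chosen pole $z$ is finite, then $\det(zI-Q)\ne0$, so $p(z)\ne0$. In this case $U(z)_{\mathcal O}\ne0$. Otherwise (9) and the closedness of $\mathcal O$ would give $(p(z)C)_{\mathcal O}=0$.

Fix a nonzero smooth function $\chi$ supported in $(0,1)$. There are four cases.

*Case 1: $k=\infty$.* Take $\varphi=e^{-zt}$ and $\tau=1$. Then $f=U(z)e^{-zt}$ and $fB=0$, so (8) gives $R_K\gtrsim\sqrt K$.

*Case 2: $2\le k<\infty$, pole at infinity.* Let $p$ have degree $n_0=\deg q+k$ and leading coefficient $p_*$. Then $U$ has degree $n_0-1$ and leading coefficient $p_*C$. For small $\tau$, take $\varphi=\tau^{n_0-1}\chi(t/\tau)$. On $[0,\tau]$,

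$$f=\pm p_*C\,\chi^{(n_0-1)}(t/\tau)+O(\tau),\qquad|\psi|\lesssim\tau^{-1},\qquad|fB|\lesssim\tau^{k-1}.$$

Thus $\sqrt{K\tau}\lesssim R_K+K\tau^k$. Let $\tau$ be a sufficiently small constant times $K^{-1/(2k-1)}$. The last term is then absorbed, and $R_K\gtrsim K^\gamma$.

*Case 3: $2\le k<\infty$, imaginary pole $z$.* For large $\tau$, take $\varphi=e^{-zt}\chi(t/\tau)$. Since $q$ vanishes to order $k$ at $z$, on $[0,\tau]$,

$$f=e^{-zt}U(z)\chi(t/\tau)+O(1/\tau),\qquad|\psi|\lesssim1,\qquad|fB|\lesssim\tau^{-k}.$$

Thus $\sqrt{K\tau}\lesssim R_K\tau+K\tau^{1-k}$. Let $\tau$ be a sufficiently large constant times $K^{1/(2k-1)}$. Then $R_K\gtrsim\sqrt{K/\tau}\gtrsim K^\gamma$.

*Case 4: $k=1$.* Fix $j\in\mathcal S$. Some transition out of a zone in $\mathcal O$ releases bandwidth in cell $j$, so events ending in $\{g_j\ge1\}$ have mean rate $\gtrsim K$. In steady state, events starting in this set have the same rate, which is $O(K)\Pr\{g_j\ge1\}$. Hence $Eg_j\gtrsim1$ and $R_K\gtrsim1$.

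#### 3) Upper bound

The controller maintains a *shadow network* without capacity limits. It contains every call that the policy tries to admit. If such a call does not fit or is later dropped, its path is continued by simulation. The real calls are thus a subset of the shadow calls.

In the upper bounds, $n$, $\alpha$, and $W$ refer to the shadow network, where (4) holds with $\ell=0$. For a rational function $\Phi$, write $\Phi*$ for the corresponding causal filter started at time zero. When $\Phi$ is stable and strictly proper, let $\|\Phi\|$ be the $L^2$ norm of its impulse response.

**Lemma 2.** *Let $L/K\le h\le1$. Let $\Phi$ be stable and strictly proper, with bounded degree and poles of modulus $O(1/h)$. For every $p>0$ there is a constant $c_p$ such that, for all $t$, the variable $Z=(\Phi*dW)(t)$ satisfies*

$$\Pr\{|Z|>c_p\sqrt{KL}\,\|\Phi\|\}\le K^{-p},\qquad E\big(|Z|-c_p\sqrt{KL}\,\|\Phi\|\big)^+\le K^{-p}\|\Phi\|.$$

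*Proof.* Let $\phi$ be the impulse response. In time units of $h$, it solves a monic linear differential equation of bounded order with bounded coefficients. By compactness, its $L^2$ norm on a unit interval controls its value at the left endpoint. Hence

$$\|\phi\|_\infty\lesssim h^{-1/2}\|\Phi\|\le\sqrt{K/L}\,\|\Phi\|.$$

The predictable variation of the integral defining $Z$ is $\lesssim\int_0^t|\phi(t-s)|^2(K+|n(s)|)\,ds$. The population $|n(s)|$ is dominated by that of the shadow network admitting everyone, which is Poisson with mean $O(K)$. Thus $Ee^{|n(s)|}\le e^{O(K)}$.

By Jensen's and Markov's inequalities, the variation is $O(K\|\Phi\|^2)$ except with probability $e^{-K}$. Freedman's inequality gives the first claim. The second follows from the first with a larger $p$, the Cauchy–Schwarz inequality, and $E|Z|^2\lesssim K\|\Phi\|^2$. ∎

Below, *negligible* means $O(K^{-p})$ uniformly in time, where $p$ can be fixed in advance as large as desired.

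Given a reserve vector $G=o(K)$ and a correction $a(t)$, the policy thins requests at random to obtain the rates

$$\alpha(t)=Kr+B\big(-H(0)^{-1}G+a(t-)+\delta(t)\big).\tag{10}$$

Here $\delta$ is the adjustment that clips each marginal rate to $[0,K\lambda_m]$. Solving (4) gives

$$n=\bar n+\Xi*dW+\Xi B*(a+\delta).\tag{11}$$

The deterministic term $\bar n(t)$ increases from zero to a limit $Kx+O(|G|)$. This limit leaves exactly $G_j$ units idle in each saturated cell $j$.

If $k=\infty$, take $a=0$ and $h=1$. If $k<\infty$, take $a=\Psi*dW$, where

$$\Psi=-FH^{-1}P,\qquad F(s)=\frac1{(1+hs)^k}\prod_z\Big(\frac{s-z}{s-z+h}\Big)^k,\qquad h=N\Big(\frac LK\Big)^{1/(2k-1)}.\tag{12}$$

The product runs over the distinct imaginary poles of $H^{-1}$, and $N$ is a large constant. The filter $\Psi$ is real, stable, and strictly proper. The controller can compute $W$ from (4). Since clipping is Lipschitz, these equations determine the policy uniquely.

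On the imaginary axis, every factor of $F$ has modulus at most one, and

$$|P(i\omega)|\lesssim\frac1{1+|\omega|},\qquad|1-F(i\omega)|\lesssim\min(1,h|\omega|)+\sum_z\min\Big(1,\frac h{|i\omega-z|}\Big).$$

Also, $|\Psi(i\omega)|\lesssim(h+|i\omega-z|)^{-k}$ near $z$, and $|\Psi(i\omega)|\lesssim|\omega|^{k-1}(1+h|\omega|)^{-k}$ for large $|\omega|$. Elsewhere $\Psi$ is bounded. Parseval's identity yields

$$\|(1-F)P\|\lesssim h^{1/2},\qquad\|\Psi\|+\|\Xi B\Psi\|\lesssim h^{1/2-k},\tag{13}$$

with constants independent of $N$.

Now $\sqrt{KL}\,h^{1/2-k}\le K/\sqrt N$, and each $r_m$ is interior to $[0,\lambda_m]$. For large $N$, Lemma 2 therefore shows that $E|\delta(t)|$ is negligible. By (11), it also gives $|n-\bar n|\lesssim K/\sqrt N$ outside an event of negligible probability. For large $N$, this leaves more than $\bar c$ units idle in every unsaturated cell. These conclusions also hold when $k=\infty$.

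In the saturated cells,

$$C(n-\bar n)=(1-F)P*dW+H*\delta,$$

with $F=0$ when $k=\infty$. Choose each $G_j$ to be a sufficiently large multiple of $\sqrt{KLh}$, which has order $K^\gamma L^{1-\gamma}$. By Lemma 2 and (13), the probability that some shadow cell has fewer than $\bar c$ idle units is negligible.

A real call that the policy tries to admit or keep can be lost only on this event. Since $E(K+|n|)^2=O(K^2)$, the rate of such losses is negligible.

Finally, $Ea(t)=0$, and the row vector of marginal blocking costs equals $y^\top H(0)$. By (10), the policy has regret $y^\top G+o(1)$. This completes the proof of Theorem 1. ∎

### B. Closed-Form Regret for Cells Controlled Through Handover

Let $d=\max_jd_j$, and suppose that $d\ge1$. For $j\in\mathcal S$, define

$$\sigma_j^2=\sum_{i\ge1}\sum_{l\ge0}x_iv_{il}(c_{jl}-c_{ji})^2+\sum_ir_ic_{ji}^2,\qquad\beta_j=\sum_{m\in\mathcal M}r_m\sum_i(Q^{d_j})_{mi}\,c_{ji}.\tag{14}$$

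Both are positive. Over a short time $t$, the load of a cell with $d_j=d$ fluctuates with variance about $K\sigma_j^2t$. Blocking all marginal requests lowers its mean by about $K\beta_jt^{d+1}/(d+1)!$. Put $\zeta=1/(2d+1)$ and, for these cells,

$$G_j^*=\max_{u\ge0}\Big\{\sqrt{2\zeta\sigma_j^2u}-\frac{\beta_ju^{d+1}}{(d+1)!}\Big\}=\frac{2d+1}{2d+2}\left[\Big(\frac{2\sigma_j^2}{2d+1}\Big)^{d+1}\frac{d!}{2\beta_j}\right]^{1/(2d+1)}.\tag{15}$$

The network is called *separated* if each saturated cell $j$ has exactly one marginal zone $m(j)$ at distance $d_j$, and these zones are distinct. A network with one saturated cell is always separated.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that $d\ge1$, and that $\det H(s)\ne0$ for $\operatorname{Re}s\ge0$. Then*

$$\liminf_{K\to\infty}\frac{R_K}{(K^d\ln^{d+1}K)^{1/(2d+1)}}\ \ge\sum_{j\in\mathcal S:\ d_j=d}y_jG_j^*.\tag{16}$$

*If the network is also separated, the limit exists and equals the right side.*

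The proof uses the time and bandwidth units

$$\tau=(L/K)^\zeta,\qquad A=K\tau^{d+1}=\sqrt{KL\tau}.$$

The denominator in (16) is $A$. Note that $L=o(A)$ and $A=o(K\tau)$.

#### 1) Lower bound

Only subsequences with $R_K=O(A)$ need to be considered. By (6), it suffices to prove $Eg_j\ge(G_j^*-o(1))A$ for each cell with $d_j=d$.

*Step 1: the state concentrates.* Fix $h>0$ and put $F=(1+hs)^{-k}$. Let hats denote Laplace transforms, and let $\hat\Omega$ be $X(0)$ plus the transform of $e\,dt+dW$. Equation (5) gives $\hat X=\Xi(B\hat a+\hat\Omega)$ and $-\hat g=H\hat a+P\hat\Omega$. Hence

$$\hat X=(1-F)\Xi B\hat a-F\Xi BH^{-1}\hat g+(\Xi-F\Xi BH^{-1}P)\hat\Omega.$$

All three filters are stable and strictly proper. The first has an impulse response of $L^1$ norm $O(h)$, because $F$ is the transform of a probability density with mean $kh$, and $e^{Q^\top t}\mathbf 1_{t\ge0}$ has bounded variation.

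Letting $t\to\infty$ and using (7) gives $E|X|\le O(Kh)+O_h(R_K+\sqrt K)$. Since $h$ is arbitrary, $E|X|=o(K)$.

*Step 2: a pathwise inequality.* Let $u$ attain the maximum in (15), and put $\nu=\sqrt{2\zeta\sigma_j^2u}$ and $T=u\tau$. Define

$$f(t)=C_je^{Q^\top(T-t)},\qquad Z(t)=\int_0^tf\,dW.$$

The entries of $f$ lie in $[0,\bar c]$, and $a_m\ge-Kr_m$. Therefore $\int_0^TfBa\,dt\ge-Y$, for a deterministic number

$$Y=\Big(\frac{\beta_ju^{d+1}}{(d+1)!}+o(1)\Big)A=(\nu-G_j^*+o(1))A.$$

Solving (5) and using $g_j(T)\ge0$ gives

$$Z(T)\le Y-f(0)X(0)+\bar c\int_0^T\eta\,dt.\tag{17}$$

Let $Y'$ be the conditional mean of the right side given $n(0)$. Then $Y'\ge0$ and $Y'\ge Y-f(0)X(0)$. Since $f(0)=C_j+O(\tau)$, (7) gives $EY'=Y+Eg_j+o(A)$.

Suppose that $Eg_j\le(G_j^*-4\varepsilon\nu)A$ along a subsequence, for some small $\varepsilon>0$. By Markov's inequality and Step 1, there is a set of initial states, of probability at least $\varepsilon/2$, on which $Y'\le(1-3\varepsilon)\nu A$ and $X(0)=o(K)$ uniformly.

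Start from any such state, and let

$$\mathcal E=\Big\{\bar c\int_0^T\eta\,dt\ge\varepsilon\nu A\Big\}.$$

Outside $\mathcal E$, (17) forces $Z(T)\le(1-2\varepsilon)\nu A$.

*Step 3: $\mathcal E$ is too likely.* Let $T'$ be the time at which the integral defining $\mathcal E$ reaches its threshold, or $T$ if it does not. Up to $T'$, multiply the rate of each transition by $e^{\vartheta\Delta Z}$, where $\Delta Z$ is the resulting jump of $Z$ and

$$\vartheta=\frac{(1-\varepsilon)\nu L}{\sigma_j^2uA}\to0.$$

Call the new law $\tilde P$. The number of events is $O(K\tau)$ in probability, so $n=Kx+o(K)$ throughout. No marginal zone uses cell $j$, and $\int_0^{T'}\eta\,dt=O(A)=o(K\tau)$. The variation computed with the original rates is therefore

$$\langle Z\rangle(T')=K\sigma_j^2T'+o(K\tau)$$

in $\tilde P$-probability.

Under $\tilde P$, the process $Z$ is $(1+o(1))\vartheta\langle Z\rangle$ plus a martingale of variance $O(K\tau)=o(A^2)$. Outside $\mathcal E$ one has $T'=T$, and hence $Z(T)=(1-\varepsilon+o(1))\nu A$ in probability. By Step 2, $\tilde P(\mathcal E)\to1$.

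The log-likelihood ratio of $\tilde P$ to the original law is

$$\vartheta Z(T')-\big(\tfrac12+o(1)\big)\vartheta^2\langle Z\rangle(T').$$

With $\tilde P$-probability tending to one, this is at most $((1-\varepsilon)^2\zeta+o(1))L$. Hence $\Pr(\mathcal E)\ge K^{-(1-\varepsilon)^2\zeta-o(1)}$, uniformly over the chosen initial states. In steady state, therefore,

$$E\int_0^T\eta\,dt\ge AK^{-(1-\varepsilon)^2\zeta-o(1)}.$$

By (7), the same quantity is $O(\tau A)=AK^{-\zeta+o(1)}$. This contradiction proves (16).

#### 2) Upper bound

Put $k_j=d_j+1$. After column $m(j)$ is matched with row $j$, separation gives

$$H(s)=\operatorname{diag}\big(\beta_js^{-k_j}/r_{m(j)}\big)\,\big(I+O(1/s)\big).$$

Thus $k=d+1$, and

$$H(s)^{-1}\mathbf e_j=\frac{r_{m(j)}}{\beta_j}s^{k_j}\mathbf e_{m(j)}+O(s^{k_j-1}).\tag{18}$$

The policy has the form (10). Its correction combines a weak linear filter with occasional pulses of almost complete marginal blocking. Fix $\varepsilon\in(0,1)$. The constants $N$, $\Gamma$, $T_1$, and $S$ below are then chosen in that order.

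*Step 1: the linear part.* Let

$$F_j=(1+h_js)^{-k_j},\qquad h_j=N(L/K)^{1/(2k_j-1)},\qquad\Psi=-\sum_jH^{-1}\mathbf e_jF_jP_j,$$

where $P_j$ is row $j$ of $P$. By (18), estimate (13) and Lemma 2 apply to each summand. Hence $\Psi*dW$ and its contribution to $n$ are $O(K/\sqrt N)$, up to negligible errors.

The linear fluctuation of cell $j$ is $\xi_j=(1-F_j)P_j*dW$. A cell with $d_j<d$ receives a reserve of order $\sqrt{KLh_j}=o(A)$, as in Section III-A.

Now fix a cell with $d_j=d$, and omit $j$ from $\xi_j$, $\sigma_j$, and $\beta_j$. Its reserve is $G^\varepsilon A$, where

$$G^\varepsilon=2\varepsilon+\max_{u\ge0}\Big\{(1+\varepsilon)\sqrt{2\zeta\sigma^2u}+\varepsilon u-(1-\varepsilon)\frac{\beta u^k}{k!}\Big\}.$$

Since $k\ge2$, $G^\varepsilon\to G_j^*$ as $\varepsilon\to0$.

The identity $sP_j=C_j+P_jQ^\top$ gives

$$d\xi=C_j\,dW+\xi^\circ dt,\qquad\xi^\circ=\big(-F_jC_j+(1-F_j)P_jQ^\top\big)*dW.\tag{19}$$

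The last filter has norm $O(h_j^{-1/2})$. Lemma 2 thus bounds $|\xi^\circ|$ by $O(A/(\tau\sqrt N))$, up to an excess of negligible mean.

Apply Lemma 2 to $\xi$ at the start of an interval of length $\tau$, and Freedman's inequality to $C_jW$ within it. By (19), there is a constant $\Gamma=O(\sqrt N)$ such that $\sup|\xi|\le\Gamma A$ on the interval, except with negligible probability. Doob's inequality also gives, on each such interval,

$$E\sup|\xi|^2=O(NK\tau)=o(A^2).\tag{20}$$

*Step 2: the pulses.* Choose $T_1$ with $(1-\varepsilon)\beta T_1^k/k!\ge\Gamma$. Let $\Pi_0$ vanish on $(-\infty,0]$, have $k-1$ continuous derivatives, and satisfy $\Pi_0^{(k)}=(1-\varepsilon)\beta\mathbf 1_{[0,T_1]}$.

Let $\chi_0$ be a smooth cutoff with values in $[0,1]$, equal to one on $(-\infty,2]$ and zero on $[3,\infty)$. For $S\ge T_1+1$, put $\Pi(u)=\Pi_0(u)\chi_0(u/S)$. Then $\Pi\ge0$, and $\Pi\ge\Gamma$ on $[T_1,2S]$. Beyond $T_1$, $\Pi_0$ is a polynomial of degree $k-1$, so $\Pi^{(k)}=O(1/S)$ there.

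An *alarm* is raised whenever $\xi\ge\varepsilon A$ and at least $S\tau$ has elapsed since the previous alarm, if any. Let $\Theta_j(t)$ be the sum of $A\,\Pi((t-t')/\tau)$ over the alarm times $t'$. Put $\Theta_j=0$ for cells with $d_j<d$. The full correction is

$$a=\Psi*dW-H^{-1}*\Theta.$$

This is causal, since $H^{-1}\mathbf e_j$ is a polynomial of degree $k_j$ plus a stable strictly proper function.

At most three pulses of a cell are active at once, and at most one is younger than $T_1\tau$. By (18), the pulses of cell $j$ contribute

$$-\frac{r_{m(j)}}{\beta}\Theta_j^{(k)}\mathbf e_{m(j)}+O(K\tau)$$

to $a$. The leading term lies between $-(1-\varepsilon)Kr_{m(j)}-O(K/S)$ and $O(K/S)$. The zones $m(j)$ are distinct, so $E|\delta|$ remains negligible for large $N$ and $S$.

The pulses lower the saturated loads by exactly $\Theta$. They change $n$ by $O(K\tau)$, because $\Xi BH^{-1}\mathbf e_j=O(s^{k-1})$. As in Section III-A, losses caused by unsaturated cells and by cells with $d_j<d$ are negligible.

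By (20), an interval of length $\tau$ contains an alarm with probability $o(1)$, and it contains at most one. Each pulse has integral $O(A\tau)$. The long-run mean of $\Theta$ is therefore $o(A)$. The long-run mean of $a$ is $-H(0)^{-1}$ times that of $\Theta$, so the pulses cost $o(A)$ per unit time.

*Step 3: the overflow probability.* Let $I=[t_0,t_0+\tau]$ and $I'=[t_0-T_1\tau,t_0+\tau]$. For large $N$, the following hold except with negligible probability:

1. $|\xi|\le\Gamma A$ and $|H*\delta|\le1$ on $I$.
2. $\int_{t'}^t|\xi^\circ|\le\varepsilon A(t-t')/\tau+1$ for all $t'\le t$ in $I'$.
3. The variation of $C_jW$ grows at rate at most $(1+\varepsilon/2)\sigma^2K$ on $I'$.

The first two follow from Step 1 and Markov's inequality applied to the negligible excess terms. For the third, (11) gives $n_i\le Kx_i+O(K/\sqrt N)$ at the start of $I'$, and only $O(K\tau)$ events occur in $I'$, again except with negligible probability.

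Suppose that these properties hold and that the shadow load of cell $j$ exceeds its capacity at some $t\in I$. Then

$$\xi(t)>G^\varepsilon A+\Theta_j(t)-1>\varepsilon A.$$

The last alarm $t'\le t$ is therefore less than $S\tau$ old. If it is at least $T_1\tau$ old, then $\Theta_j(t)\ge\Gamma A$. The same bound holds if it came exactly $S\tau$ after the preceding alarm. Both cases contradict the first property.

Hence $u=(t-t')/\tau<T_1$ and $\xi(t')\le\varepsilon A+\bar c$. By (19), for large $K$,

$$C_j\big(W(t)-W(t')\big)\ge A\Big[G^\varepsilon-2\varepsilon-\varepsilon u+(1-\varepsilon)\frac{\beta u^k}{k!}\Big].\tag{21}$$

The bracket is convex in $u$ and dominates the concave function $(1+\varepsilon)\sqrt{2\zeta\sigma^2u}$ on $[0,\infty)$. Some line $\theta_0+\theta_1u$ lies between them. Necessarily $\theta_0,\theta_1>0$ and $2\theta_0\theta_1\ge(1+\varepsilon)^2\zeta\sigma^2$.

Set $\vartheta=2\theta_1L/((1+\varepsilon)\sigma^2A)$, which tends to zero. Started at an alarm $t'$ and stopped when the third property fails, the process

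$$\exp\big\{\vartheta C_j(W(t)-W(t'))-\tfrac12\vartheta^2(1+\varepsilon)\sigma^2K(t-t')\big\}$$

is a supermartingale for large $K$. Its deterministic term equals $\vartheta\theta_1Au$, so (21) makes it at least $e^{\vartheta\theta_0A}\ge K^{(1+\varepsilon)\zeta}$. There are at most two alarms in $I'$. Thus cell $j$ overflows during $I$ with probability $O(K^{-(1+\varepsilon)\zeta})$.

*Step 4: the number of losses.* Let $\Lambda$ be the number of real calls lost during $I$ for lack of room in cell $j$. Let $\Lambda'$ count those whose shadow makes a further transition before $I$ ends. Then $E\Lambda'\le O(\tau)E\Lambda$.

At the last of these losses, the attempted real load already exceeds capacity. Each earlier lost call that has not moved adds at least one more unit to the shadow load. Consequently,

$$\Lambda-\Lambda'\le\Delta+\mathbf 1\{\Delta>0\},$$

where $\Delta\ge0$ is the largest shadow overflow of cell $j$ in $I$.

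When the three properties hold, $\Delta\le\Gamma A+1$. The exceptional event contributes negligibly, since $E\Delta^2=O(K^2)$. The loss rate is therefore

$$E\Lambda/\tau=O\big(AK^{-(1+\varepsilon)\zeta}/\tau\big)=o(A).$$

The policy has regret at most $\big(\sum_{j:\,d_j=d}y_jG_j^\varepsilon+o(1)\big)A$. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## IV. Numerical Results

The values in this section are evaluations of the formulas above. No simulations are reported, and Theorem 2 gives no rate of convergence.

The first example is a road with cells $d,d-1,\dots,0$. Each cell has one zone, and each call holds one unit. Calls end at rate $\mu$ and advance at rate $v$, leaving the road after cell 0. Requests arrive in cell $d$ at rate $K\lambda$, and blocking costs one. Assume that

$$b_0=1,\qquad b_l>(1+\mu/v)^l\ \ (1\le l\le d),\qquad\lambda>r:=(\mu+v)^{d+1}/v^d,\qquad D>(1+\mu/v)^d.$$

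Only cell 0 is saturated, and

$$H(s)=\frac{v^d}{(s+\mu+v)^{d+1}},\qquad y_0=r,\qquad\sigma_0^2=2(\mu+v),\qquad\beta_0=(\mu+v)^{d+1}.$$

Theorem 2 applies. Table I lists $R_K/y_0$, the regret expressed as lost bandwidth. To leading order it depends on neither $\mu$ nor $v$. The example shows that every exponent $d/(2d+1)$ occurs without fine tuning of the rates.

**Table I. Bandwidth lost under optimal control on a road.**

| $d$ | Asymptotic value of $R_K/y_0$ |
|---|---|
| 1 | $(3/8)^{1/3}K^{1/3}(\ln K)^{2/3}\approx0.721\,K^{1/3}(\ln K)^{2/3}$ |
| 2 | $\approx0.729\,K^{2/5}(\ln K)^{3/5}$ |
| 3 | $\approx0.744\,K^{3/7}(\ln K)^{4/7}$ |

The second example is the single cell of [1], under Assumptions 1 and 2. If $M\le3$, then $\det(sI-Q)H(s)$ has degree $M-1$ and positive coefficients, so its roots lie in the open left half-plane. Hence $k=1$ and $R_K=O(\ln K)$ for all mobility rates.

Four zones are enough to change this. Let the demands be $(254,3,2,1)$, and let Zone 4 be marginal. Let all adjacent moves and the handover out of Zone 1 have rate $v$, and let calls end at rate $\mu$. With $t=2+(s+\mu)/v$, the numerator of $H$ is proportional to

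$$(t^3-2t)+2(t^2-1)+3t+254=(t+7)(t^2-5t+36).$$

Its complex zeros have $\operatorname{Re}s=v/2-\mu$. By Theorem 1, $R_K=O(\ln K)$ for $0<v\le2\mu$, whereas $R_K\gtrsim\sqrt K$ for $v>2\mu$. Raising the user speed alone thus moves the exponent from $0$ to $1/2$.

## V. Conclusions

The regret exponent of optimal admission control has been determined for Markovian cellular networks with mobility and AMC, under nondegenerate overload and a dropping cost above the stated threshold. It is $(k-1)/(2k-1)$ for a network of index $k$, and $1/2$ when the index is infinite. For separated networks with $d\ge1$ and no zeros of $\det H$ in the closed right half-plane, the regret has been obtained asymptotically in closed form, together with a reserve and a policy that attain it. The exact logarithmic factor for general networks, degenerate fluid programs, and non-Markovian mobility are not settled here.

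## References

[1] M. Li, "Queueing analysis of unicast IPTV with user mobility and adaptive modulation and coding in wireless cellular networks," arXiv:1511.01794, 2015.

[2] B. Błaszczyszyn and M. K. Karray, "Impact of mean user speed on blocking and cuts of streaming traffic in cellular networks," in *Proc. European Wireless*, 2008.

[3] N. Antunes, C. Fricker, P. Robert, and D. Tibi, "Analysis of loss networks with routing," *Ann. Appl. Probab.*, vol. 16, 2006.

[4] D. Hong and S. S. Rappaport, "Traffic model and performance analysis for cellular mobile radio telephone systems with prioritized and nonprioritized handoff procedures," *IEEE Trans. Veh. Technol.*, vol. 35, 1986.

[5] R. Ramjee, D. Towsley, and R. Nagarajan, "On optimal call admission control in cellular networks," *Wireless Netw.*, vol. 3, 1997.

[6] M. Naghshineh and M. Schwartz, "Distributed call admission control in mobile/wireless networks," *IEEE J. Sel. Areas Commun.*, vol. 14, 1996.

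[7] D. A. Levine, I. F. Akyildiz, and M. Naghshineh, "A resource estimation and call admission algorithm for wireless multimedia networks using the shadow cluster concept," *IEEE/ACM Trans. Netw.*, vol. 5, 1997.

[8] P. J. Hunt and C. N. Laws, "Optimization via trunk reservation in single resource loss systems under heavy traffic," *Ann. Appl. Probab.*, vol. 7, pp. 1058–1079, 1997.

[9] X. Xie, I. Gurvich, and S. Küçükyavuz, "Dynamic allocation of reusable resources: Logarithmic regret in overloaded networks," *Oper. Res.*, vol. 73, 2025.

[10] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[11] R. Ao, J. Dong, G. Luo, and D. Simchi-Levi, "Service-induced congestion in memory-constrained LLM serving," arXiv:2606.15555, 2026.

[12] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Autom. Control*, vol. 17, 1972.

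[13] M. Morari and E. Zafiriou, *Robust Process Control*. Prentice Hall, 1989.

[14] S. van de Geer, "Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes," *Ann. Statist.*, vol. 23, 1995.

[15] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994, chs. 8 and 11.
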